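# Maximal volume under the ROC surface for screening with many unordered competing risks: optimal rates and computational limits

Claude

*Autonomous unpublished manuscript*

**Abstract**
When $K$ event statuses have no known order, a biomarker can be scored by the largest of its $K!$ volumes under the ROC surface (VUS). We determine how accurately this maximum $V^*$ can be estimated, and how hard it is to compute, on the scale $\Psi=K^{-1}\log(K!V^*)$. Suppose that censoring is independent and continuous, with survival probability bounded away from zero, and that at least $m$ subjects are expected in each status. For $p$ biomarkers with arbitrary distributions, the weighted estimator of $\Psi$ has uniform error of order $\{(K\log K+\log p)/m\}^{1/2}$ whenever this quantity is small. The rate is minimax. For a continuous noise biomarker in a balanced uncensored design with $K\to\infty$ and $K\log K\le m\le K^{2-\kappa}$, the estimator has exact order $(K\log K/m)^{2/3}$. A cake-cutting algorithm computes $\Psi$ to within $\log 7$ in polynomial time, whereas some smaller constant accuracy is NP-hard. Under the exponential time hypothesis, exact evaluation from a table of binary-coded counts is impossible in time $2^{o(K\log K)}$ times a polynomial.

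**Keywords** Biomarker evaluation · Computational complexity · Hypervolume under the ROC manifold · Minimax rate · Sure screening property

## 1 Introduction

Genomic studies record far more covariates than subjects, and their analysis usually begins by discarding most covariates one at a time. Fan and Lv (2008) formalized this step through the sure screening property. For censored outcomes, Zhao and Li (2012) used marginal Cox models and Song et al. (2014) used a weighted rank correlation. Chen et al. (2022) screened for one cause among competing risks.

Qu and Cheng (2023) treated all causes together through the time-dependent VUS of Zhang et al. (2022). Their metric requires the order of the three event statuses to be known. They suggested computing all six volumes and keeping the most extreme, and left the statistical behavior of this maximum as an open problem.

The same maximum arises throughout multi-category ROC analysis. Scurfield (1996) attached a volume to each ordering of the classes, and Nakas and Yiannoutsos (2004) developed inference for a fixed ordering. Novoselova et al. (2014) provided software that searches over orderings, while Li et al. (2014) avoided the search by sorting on means or relative effects. The maximizer is also the most probable ranking of independent random variables, which Soliman and Ilyas (2009) approached by sampling. Recently, Turvey (2026) studied which ranking laws independent variables can produce, and Feng et al. (2026) studied the volume generated by unrestricted classifiers. To our knowledge, neither the estimation rate of the maximum as a function of $K$ nor its computational complexity has been determined.

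For three statuses, a union bound gives consistency. As $K$ grows, however, the target can be as small as $1/K!$, and an absolute error of order $m^{-1/2}$ is informative only when $m$ is of order $(K!)^2$. We show that the true thresholds are polynomial. In balanced uncensored designs, $\Psi$ can be estimated uniformly consistently if and only if $m/(K\log K)\to\infty$. The volume $V^*$ itself can be estimated with uniformly vanishing relative error if and only if $m/(K^3\log K)\to\infty$. The remaining obstacle is computational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator is uniformly consistent at sample sizes polynomial in $K$, although a bounded error is attainable.

Section 2 defines the metric. Section 3 gives its statistical properties, and Sect. 4 treats computation. All proofs appear in the Supplementary Material following Sect. 5.

## 2 Method

### 2.1 Maximal volume under the ROC surface

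Let $P=(P_1,\dots,P_K)$ be probability laws on the real line, $K\ge3$, and let $\xi_j\sim P_j$ be independent. Ties are broken by independent uniform labels. For an ordering $\sigma$ of $\{1,\dots,K\}$, define

$$V_\sigma(P)=\Pr(\xi_{\sigma(1)}<\dots<\xi_{\sigma(K)}),\qquad V^*(P)=\max_\sigma V_\sigma(P),\qquad \Psi(P)=\frac1K\log\{K!\,V^*(P)\}.$$

The volumes sum to one, so $0\le\Psi\le\log K$, and $\Psi=0$ when the laws coincide. Suppose that the classes form $d$ perfectly separated clusters of equal size, with a common law inside each cluster. Then $\Psi-\log d\to0$ as $K/d\to\infty$. Thus $e^\Psi$ is an effective number of groups that the biomarker separates. For $K=3$, $\Psi$ is within constant factors of the metric $\max_\sigma|V_\sigma-1/6|$ of Qu and Cheng (2023).

Let $T$ be the time to the first of $K-1$ competing events, $\epsilon$ its cause, and $\mathbf Z=(Z_1,\dots,Z_p)$ the covariates. The status at a fixed time $t_0$ is $Y=\epsilon$ if $T\le t_0$, and $Y=K$ otherwise. We write $\Psi_l$ for the value of $\Psi$ at the conditional laws of $Z_l$ given $Y=1,\dots,K$.

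### 2.2 Screening procedure

With censoring time $C$, we observe $n$ independent copies of $(X,\eta,\mathbf Z)$, where $X=\min(T,C)$ and $\eta=\epsilon\,1(T\le C)$. Let $G$ be the survival function of $C$ and $\hat G$ its Kaplan–Meier estimator. Subject $i$ receives the weight

$$\hat W_i=\frac{1(X_i\le t_0,\ \eta_i\ne0)}{\hat G(X_i-)}+\frac{1(X_i>t_0)}{\hat G(t_0)}.$$

Let $\hat P_{lj}$ put mass proportional to $\hat W_i$ at $Z_{il}$, over the subjects observed in status $j$. Set $\hat\Psi_l=\Psi(\hat P_{l1},\dots,\hat P_{lK})$, with $\hat\Psi_l=0$ if some status is never observed. For $K=3$ and untied data, the underlying volumes are the estimators used by Qu and Cheng (2023). Given a threshold $\gamma_n\in(0,1]$, we estimate the set $\mathcal M^*$ of active covariates by

$$\hat{\mathcal M}=\{l:\hat\Psi_l\ge\gamma_n\}.$$

## 3 Sure screening property

Both $K$ and $p$ may depend on $n$. We use three conditions.

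**Condition 1** $C$ is independent of $(T,\epsilon,\mathbf Z)$, $G$ is continuous on $[0,t_0]$, $G(0)=1$, and $G(t_0)\ge g>0$.

**Condition 2** $n\Pr(Y=j)\ge m>0$ for every status $j$.

**Condition 3** $\min_{l\in\mathcal M^*}\Psi_l\ge2\gamma_n$.

Conditions 1 and 2 place no restriction on the covariates, which may be dependent or discrete. Condition 3 is the usual signal requirement and is needed only for screening. We call a design *balanced* if there is no censoring on $[0,t_0]$ and the statuses are equally likely. In that case we take $m=n/K$.

The analysis rests on a deterministic inequality. A small perturbation can change a single volume by an arbitrarily large factor, but it cannot do so to the maximum.

**Lemma 1** *Let $P$ and $Q$ be $K$-tuples of probability laws, and let $a_j,b_j\ge0$. If $Q_j(I)\le a_jP_j(I)+b_j$ for every $j$ and every interval $I$, then*

$$V^*(Q)\le V^*(P)\prod_{j=1}^K(a_j+Kb_j).$$

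*In particular, replacing one law arbitrarily changes $V^*$ by a factor of at most $K$.*

**Theorem 1** *Under Conditions 1 and 2, there is $c_1>0$, depending only on $g$, such that for every $l$ and $0<u\le1$,*

$$\Pr(|\hat\Psi_l-\Psi_l|>u)\le\exp(5K\log K-c_1mu^2).\tag{1}$$

*If Condition 3 also holds, then with probability at least $1-p\exp(5K\log K-c_1m\gamma_n^2/4)$,*

$$\mathcal M^*\subset\hat{\mathcal M}\subset\{l:\Psi_l\ge\gamma_n/2\}\qquad\text{and}\qquad|\hat{\mathcal M}|\le\frac2{\gamma_n}\sum_{l=1}^p\Psi_l.$$

Put

$$r_n=\min\left\{1,\ \sqrt{(K\log K+\log p)/m}\right\}.$$

When $r_n\to0$, Theorem 1 gives $\max_l|\hat\Psi_l-\Psi_l|=O_P(r_n)$. Screening as many as $K^K$ covariates therefore costs no more, in rate, than evaluating one. Neither term in $r_n$ can be improved.

**Theorem 2** *There is an absolute constant $c_2>0$ with the following property. For every $n\ge K\ge3$ and $p\ge1$ there is a level $\psi$ such that every selection rule $\tilde{\mathcal M}$ violates*

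$$\{l:\Psi_l\ge\psi+2c_2r_n\}\subset\tilde{\mathcal M}\subset\{l:\Psi_l>\psi\}\tag{2}$$

*with probability at least $1/4$ in some balanced design. Consequently, every estimator $\tilde\Psi$ satisfies $\Pr(\max_l|\tilde\Psi_l-\Psi_l|\ge c_2r_n)\ge1/4$ in some balanced design.*

An error $u$ in $\Psi$ is a factor $e^{Ku}$ in $V^*$. Theorems 1 and 2 with $p=1$ thus give both thresholds stated in Sect. 1.

To choose $\gamma_n$, one also needs to know how much the search over orderings inflates the score of an irrelevant biomarker. This inflation has a different exponent.

**Theorem 3** *Consider a balanced design in which $Z_l$ is continuous and independent of the outcome. Fix $\kappa\in(0,1)$, and let $K\to\infty$ with $K\log K\le m\le K^{2-\kappa}$. There are $c_3,c_4>0$, depending only on $\kappa$, such that with probability tending to one,*

$$c_3\left(\frac{K\log K}{m}\right)^{2/3}\le\hat\Psi_l\le c_4\left(\frac{K\log K}{m}\right)^{2/3}.$$

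In particular, if $m=\alpha K\log K$ for a fixed $\alpha\ge1$, pure noise yields an estimated maximal VUS exponentially larger than $1/K!$.

## 4 Computation

For one biomarker, the input is a $K\times N$ table of nonnegative integers written in binary. Row $j$ is proportional to the masses of $P_j$ at $N$ ordered values. The weighted empirical laws of Sect. 2.2 have this form. Each $V_\sigma$ is computable in polynomial time by recursion over the columns, so enumeration costs $K!$ times a polynomial.

Means and pairwise areas under ROC curves cannot replace this search. If $P_j$ is uniform on $\{-j,j\}$, all means are zero and all pairwise areas equal $1/2$, as for centered noise. Yet $V^*=2^{1-K}$, so $\Psi\ge\log K-\log(2e)$, which is nearly its largest possible value. The next result gives an error that does not grow with $K$.

**Theorem 4** *(a) A polynomial-time algorithm returns disjoint intervals $I_1,\dots,I_K$ whose left-to-right ordering $\sigma$ satisfies*

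$$7^{-K}V^*(P)\le\prod_{j=1}^KP_j(I_j)\le V_\sigma(P).$$

*It therefore determines $\Psi$ to within $\log7$.*

*(b) In time $2^{O(K)}$ plus a polynomial, $\Psi$ can be determined to within $O(K^{-1}\log^2K)$.*

Part (a) also supplies cut points for classification. The algorithm is the moving-knife procedure of Arunachaleswaran et al. (2019) for fair cake division, with multiplicative increments. The new point is that its output controls all $K!$ volumes. Part (b) uses a subset recursion in the manner of Held and Karp (1962).

The error in (a) cannot be made to vanish, and the algorithm in (b) cannot be made exact, under standard complexity assumptions. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$.

**Theorem 5** *There is an absolute constant $c_5>0$ for which the following hold.*

*(a) It is NP-hard to determine $\Psi$ to within $c_5$, or to find $\sigma$ with $V_\sigma\ge e^{-c_5K}V^*$. This is so even for unweighted, untied data with at most six subjects per status.*

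*(b) Fix an integer $d\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator is within $c_5$ of $\Psi_1$ with probability at least $2/3$ in all balanced designs with $p=1$, $n=K^d$ and $K$ large.*

*(c) Under ETH, no algorithm computes $V^*$, or a maximizing ordering, for all tables in time $2^{o(K\log K)}$ times a polynomial in the input length.*

In the setting of (b), $\hat\Psi_1$ is uniformly consistent by Theorem 1, so the barrier is purely computational. The reduction for (a) is modeled on those for interval scheduling (Spieksma 1999) and connected cake division (Arunachaleswaran et al. 2019).

## 5 Discussion

We have shown that VUS screening does not need a prescribed order of the statuses, even when their number grows. The statistical price is the term $K\log K$ beside $\log p$. For a handful of statuses, enumeration remains the method of choice, and Sect. 4 describes what is possible beyond that range. The study is theoretical and includes no numerical experiments.

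Several questions remain open. The level $\psi$ in Theorem 2 is positive, so that theorem does not identify the best test against exact independence. Theorem 3 gives neither a limiting constant nor a version with censoring. The best polynomial-time accuracy lies between $c_5$ and $\log7$, unless $\mathrm P=\mathrm{NP}$. Finally, Theorem 5(c) uses exponentially large counts, and we do not know whether it holds for samples of polynomial size.

## Supplementary Material

### S.1 Proof of Lemma 1

Changing one law at a time, we may assume that $P$ and $Q$ differ only in class $j$. Fix $\sigma$, and let $E$ be the event that the other $K-1$ variables appear in the order prescribed by $\sigma$. Under $P$, this event is the union of $K$ complete orderings. Hence

$$\Pr(E)\le KV^*(P).\tag{3}$$

Given the other variables, on $E$, the ordering $\sigma$ occurs exactly when $\xi_j$ falls in the interval $I$ between its prescribed neighbors. If there are ties, we also condition on all tie-breaking labels, which only decide whether the endpoints belong to $I$. Therefore

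$$V_\sigma(Q)=\mathbb E\{1_EQ_j(I)\}\le a_jV_\sigma(P)+b_j\Pr(E)\le(a_j+Kb_j)V^*(P).$$

The last assertion is the case $a_j=0$, $b_j=1$. ∎

### S.2 Proof of Theorem 1

We drop the index $l$ and put $\tau=u/16$. We may assume $gm\tau^2\ge4$, since otherwise (1) is trivial for $c_1\le g/1024$.

*Step 1: known weights.* Condition on $Y_1,\dots,Y_n$, and let $n_j$ count status $j$. By Chernoff's bound, all $n_j\ge m/2$ except with probability $Ke^{-m/8}$. Define $W_i$ as $\hat W_i$ with $G$ in place of $\hat G$. Then $0\le W_i\le1/g$ and $\mathbb E(W_i\mid T_i,\epsilon_i,Z_i)=1$. Put

$$Q_j(I)=\frac1{n_j}\sum_{Y_i=j}W_i1(Z_i\in I),\qquad b_j=\sup_I\{|Q_j(I)-P_j(I)|-\tau P_j(I)\}\ge0.$$

The $b_j$ are conditionally independent. To bound one of them, we may take $P_j$ uniform on $(0,1)$, because a quantile function pulls intervals back to intervals.

Cut $(0,1)$ into $K$ equal cells. For a block $B$ of $r$ consecutive cells, let $S_B$ be the supremum of $n_j|Q_j(J)-P_j(J)|$ over initial segments $J$ of $B$. Symmetrize with random signs, and apply Lévy's maximal inequality to the signed weights listed in the order of the $Z_i$. For $0\le\lambda\le g/2$, this gives

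$$\mathbb Ee^{\lambda S_B}\le4\big[\mathbb E\cosh\{2\lambda W1(Z\in B)\}\big]^{n_j}\le4\exp\{4\lambda^2n_jr/(gK)\},$$

where we used $\cosh x\le1+x^2$ for $|x|\le1$.

An interval meeting exactly the cells of $B$ has length at least $(r-2)/K$ and discrepancy at most $2S_B/n_j$. Take $\theta=\tau gm/32$ and $\lambda=2\theta/n_j$. The last exponent is then at most $\theta\tau r/K$. Summing over blocks gives $\mathbb Ee^{\theta b_j}\le4K^2e^{2\theta\tau/K}$. By independence and Markov's inequality,

$$\Pr\Big(\sum_jb_j>3\tau\Big)\le(2K)^{2K}e^{-gm\tau^2/32}.$$

*Step 2: stability.* Suppose $\sum_jb_j\le3\tau$. Each $Q_j$ then has total mass within $4\tau$ of one. Its normalization $\tilde P_j$ satisfies

$$\tilde P_j(I)\le\frac{(1+\tau)P_j(I)+b_j}{1-4\tau},\qquad P_j(I)\le\frac{(1+4\tau)\tilde P_j(I)+b_j}{1-\tau}.$$

Lemma 1 in both directions, with $\log(1+x)\le x$, gives $|\Psi(\tilde P)-\Psi(P)|\le12\tau$.

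*Step 3: estimated weights.* We now argue unconditionally. Let $R(t)$ be the number at risk, $N_C(t)$ the number of observed censorings, $\Lambda=-\log G$, and $r_0=gm/2$. We have $R(t_0)\ge r_0$ except with probability $e^{-gm/8}$. On $[0,t_0]$, the martingale

$$D(t)=\int_0^t1(R\ge r_0)\,R^{-1}(dN_C-R\,d\Lambda)$$

has jumps at most $1/r_0$ and predictable variation at most $\log(1/g)/r_0$. A martingale started at zero, with jumps bounded by $a$ and predictable variation bounded by $v$, satisfies $\Pr(\sup|D|\ge y)\le2\exp[-y^2/\{2(v+ay)\}]$ (van de Geer 1995). Thus $\sup|D|\le\tau$ except with probability $2\exp[-r_0\tau^2/\{2+2\log(1/g)\}]$.

Censorings in $[0,t_0]$ occur at distinct values of $R$, and $0\le-\log(1-1/R)-1/R\le R^{-2}$ for $R\ge2$. On the above events, therefore,

$$\sup_{t\le t_0}|\log\{\hat G(t)/G(t)\}|\le\tau+2/r_0\le2\tau.$$

The masses of $\hat P_j$ and $\tilde P_j$ then differ by factors of at most $e^{4\tau}$, so $|\hat\Psi-\Psi(\tilde P)|\le4\tau$.

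The total error is at most $16\tau=u$. Adding the exceptional probabilities and using $(2K)^{2K}+K+3\le K^{5K}$ proves (1). The screening statements follow by taking $u=\gamma_n/2$ and a union bound over $l$. ∎

### S.3 Proof of Theorem 2

We use the second-moment method for mixtures (Ingster and Suslina 2003). Event times are taken independent of the covariates given $Y$.

Choose $k\ge2$ with $2k-1\le K$, and $k$ separated unit intervals, called cells. Make $K-k$ classes uniform on disjoint intervals outside the cells, with at least one between any two consecutive cells. The other $k$ classes are *floating*. For $0\le a\le1$, a floating class puts mass $(1+a)/(k+a)$ on one preferred cell and $1/(k+a)$ on each other cell, uniformly within cells. Its chi-squared divergence from the law with $a=0$ is $(k-1)a^2/(k+a)^2\le a^2/k$.

An ordering of positive probability determines the cell of each floating class. Its volume is the product of the corresponding masses, divided by $h!$ for each cell holding $h$ classes. Since $(1+a)^h/h!\le1+a$,

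$$V^*=(k+a)^{-k}(1+a)^d,\tag{4}$$

where $d$ is the number of distinct preferred cells. The maximum is attained with one class in each cell.

*The term $\log p$.* Take $k=\lceil K/2\rceil$, and let the covariates be independent given $Y$. Under $H_0$, they all have $a=0$. Under $H_l$, covariate $l$ alone has $d=k$ and

$$a^2=\min\{1,\ m^{-1}\log(1+p/4)\}.$$

By (4), $\Psi_l$ then exceeds its value $\psi$ under $H_0$ by at least $\frac12\log(1+a/3)$. The likelihood ratios satisfy $\mathbb E_0L_lL_{l'}=1$ for $l\ne l'$, and $\mathbb E_0L_l^2\le(1+a^2/K)^n\le e^{ma^2}$. The uniform mixture of the $H_l$ therefore has chi-squared divergence at most $1/4$ from $H_0$, and total variation distance at most $1/4$.

A set obeying (2) is empty under $H_0$ and nonempty under each $H_l$. So some error probability is at least $3/8$. This proves the claim with a gap of order $\min[1,\{(1+\log p)/m\}^{1/2}]$, which also covers bounded $K$.

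*The term $K\log K$.* Let $K$ be large, $q=\lfloor K/8\rfloor$ and $k=4q$. Only covariate 1 is informative. Give the statistician $n_0=\lceil2m\rceil+K$ observations from each floating class. The actual sample can be simulated from these unless some $n_j>n_0$, an event of probability at most $Ke^{-K/6}$. Put

$$a^2=\min\{1,\ k\log k/(6n_0)\}.$$

Under prior 1, the preferred cells are independent and uniform. Then $\mathbb Ed\ge(1-e^{-1})k$, so $d\ge k/2$ with probability tending to one, by bounded differences. Under prior 0, split the cells into $q$ groups of four and form a set $S$ by choosing one cell uniformly from each group. The preferred cells are then drawn independently and uniformly from $S$, so $d\le k/4$.

Let $\psi$ be the value of $\Psi_1$ at $d=k/4$. By (4), the gap between the two cases is at least $k\log(1+a)/(4K)$. This is bounded below by a constant times $\min\{1,(K\log K/m)^{1/2}\}$.

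It remains to show that the priors cannot be distinguished. Let $L_r$ be the likelihood ratio, relative to $a=0$, of the sample from one class preferring cell $r$. Put $\bar L=k^{-1}\sum_rL_r$. Then $\mathbb E_0L_r^2\le e^{n_0a^2/k}\le k^{1/6}$. By the arithmetic–geometric mean inequality,

$$\bar L\ge\left\{\frac{(1+a)^{1/k}}{1+a/k}\right\}^{n_0}\ge e^{-n_0a^2/(2k)}\ge k^{-1/12}.$$

The matrix $\Gamma_{rr'}=\mathbb E_0(L_rL_{r'}/\bar L)-1$ has zero row sums. By symmetry, its diagonal entries equal some $\zeta\in[0,k^{1/4}]$ and its other entries equal $-\zeta/(k-1)$. For an independent copy $S'$ of $S$, the divergence between the two mixtures satisfies

$$1+\chi^2=\mathbb E\Big(1+q^{-2}\sum_{r\in S,\,r'\in S'}\Gamma_{rr'}\Big)^k\le\mathbb E\exp\Big\{\frac{16\zeta}{k-1}\Big(|S\cap S'|-\frac q4\Big)\Big\}\le\exp\Big\{\frac{8k\zeta^2}{(k-1)^2}\Big\}.$$

The last step is Hoeffding's lemma for $|S\cap S'|\sim\mathrm{Bin}(q,1/4)$. Hence $\chi^2\to0$ as $K\to\infty$, uniformly in $m$ and $p$, and the two error probabilities sum to at least $1-o(1)$.

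Using the construction with the larger gap proves the claim about (2). Thresholding an estimator at $\psi+c_2r_n$ gives the final assertion. ∎

### S.4 Proof of Theorem 3

Put $\rho=(K\log K/m)^{1/3}\le1$. We must show that $\hat\Psi$ has order $\rho^2$. Transform the covariate to be uniform on $[0,K]$. Condition on the class sizes, which all lie in $[m/2,2m]$ with probability tending to one. Below, $A$ denotes an absolute constant that may change from line to line.

**Upper bound.** Apply Bernstein's inequality to all intervals with endpoints on a grid of mesh at most $\rho^3$ having $O(K^2)$ points, and sandwich the other intervals. With probability tending to one,

$$\big|K\hat P_j(I)-|I|\big|\le A(\rho^{3/2}|I|^{1/2}+\rho^3)$$

for all $j$ and all intervals $I\subset[0,K]$.

Let $Q_j$ be the histogram of $\hat P_j$ on equal cells of length between $\rho/2$ and $\rho$. Write its density as $(1+f_j)/K$, and set $f_j=0$ outside $[0,K]$. The last display gives

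$$K|\hat P_j(I)-Q_j(I)|\le A\rho^2,\qquad|f_j|\le A\rho,\qquad\Big|\int_If_j\Big|\le A\rho\ \text{ if }|I|\le1/\rho.$$

By Lemma 1, $\hat\Psi\le\Psi(Q)+A\rho^2$.

Let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm, and let $\varphi\in H^1(\mathbb R)$. On an interval $I$ of length $1/\rho$, integration by parts gives

$$\Big|\int_If_j\varphi^2\Big|\le A\rho\Big(\sup_I\varphi^2+\int_I|(\varphi^2)'|\Big)\le A\rho\Big(\rho\int_I\varphi^2+2\int_I|(\varphi^2)'|\Big).$$

Summing over a partition of the line yields $|\int f_j\varphi^2|\le A\rho^2\|\varphi\|^2+A\rho\|\varphi\|\|\varphi'\|$. Consequently

$$\|(1+f_j)\varphi\|^2\le(1+A\rho^2)\|\varphi\|^2+\|\varphi'\|^2.\tag{5}$$

Fix any $\sigma$. Put $\varphi_0(t)=e^{-t}1(t>0)$ and

$$\varphi_i(t)=\int_{-\infty}^te^{-(t-s)}\{1+f_{\sigma(i)}(s)\}\varphi_{i-1}(s)\,ds.$$

For $i\ge1$, we have $\varphi_i\in H^1$ and $\varphi_i+\varphi_i'=(1+f_{\sigma(i)})\varphi_{i-1}$. Since $\int\varphi_i\varphi_i'=0$, the energy $\mathcal E_i=\|\varphi_i\|^2+\|\varphi_i'\|^2$ equals $\|(1+f_{\sigma(i)})\varphi_{i-1}\|^2$. Thus $\mathcal E_1\le A$, and (5) gives $\mathcal E_i\le(1+A\rho^2)\mathcal E_{i-1}$ for $i\ge2$.

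Finally, $\varphi_K(K)=e^{-K}K^KV_\sigma(Q)$ and $\varphi_K(K)^2\le\mathcal E_K$. Stirling's formula gives $\Psi(Q)\le A\rho^2+A(\log K)/K$. The last term is negligible because $\rho^2\ge K^{-2/3}$.

**Lower bound.** Let $L$ be a large constant, and put

$$\ell=\lceil L/\rho\rceil,\qquad a=\{\kappa\rho^3/(40\ell)\}^{1/2}\ge\rho^2\{\kappa/(80L)\}^{1/2}.$$

*Step 1: confining the order statistics.* Let $U_{(1)}<\dots<U_{(K)}$ be uniform order statistics on $[0,K]$. We claim that

$$\Pr\big(\max_i|U_{(i)}-i|\le\ell\big)\ge\exp(-AK/\ell^2).\tag{6}$$

Write $U_{(i)}=KS_i/S_{K+1}$, where the $S_i$ are partial sums of standard exponentials. It suffices that $|S_i-i|\le\ell/4$ for all $i\le K+1$. Start the centered walk anywhere in $[-\ell/8,\ell/8]$. For large $\ell$, Donsker's theorem gives probability at least an absolute positive constant that it stays in $[-\ell/4,\ell/4]$ for $\ell^2$ steps and ends in $[-\ell/8,\ell/8]$. The Markov property and $\ell^2\le K$ give (6).

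*Step 2: assigning classes to positions.* For $2\le r\le K/\ell-1$, let the window $J_r=((r-2)\ell,(r+1)\ell]$ serve the positions $(r-1)\ell<i\le r\ell$. The residues of $r$ modulo 3 divide the windows into three families of disjoint intervals. Reserve in advance, for each family, as many classes as it has positions.

For a reserved class $j$, record its counts in the windows of its family and in their complement. Let $Q_j$ be the histogram with these counts. For the other classes, let $Q_j$ be uniform. Call a window of its family *heavy* for $j$ if the density of $Q_j$ there is at least $(1+a)/K$.

Slud (1977) showed that, for $q\le1/4$ and integers $y\in[Nq,N]$,

$$\Pr\{\mathrm{Bin}(N,q)\ge y\}\ge1-\Phi\big((y-Nq)/\sqrt{Nq(1-q)}\big).$$

Take $N=n_j$ and $q=3\ell/K$. Then $q\to0$, $Nq\to\infty$ and $a^2Nq\le0.15\,\kappa\log K$. For large $K$, each window is therefore heavy with probability at least $K^{-\kappa/10}$.

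Within each family, process the classes in turn. Give each class a free position served by a window that is heavy for it. Stop when fewer than $K^{\kappa/5}$ windows have free positions. Multinomial counts are negatively associated, so the probability that none of several disjoint windows is heavy is at most the product of the individual probabilities (Joag-Dev and Proschan 1983). Some step therefore fails with probability at most $K\exp(-K^{\kappa/10})$.

Otherwise only $O(\ell K^{\kappa/5})$ classes remain. Replace their laws by the uniform law and give them the remaining positions. By Lemma 1, the replacement changes $\Psi$ by $O(\ell K^{\kappa/5-1}\log K)=o(\rho^2)$.

For the resulting ordering, $K!V_\sigma$ is the expected product of the class densities, each multiplied by $K$, at $U_{(1)},\dots,U_{(K)}$. On the event in (6), every assigned class contributes a factor of at least $1+a$. Hence

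$$\Psi(Q)\ge(1-o(1))\log(1+a)-A\rho^2/L^2-o(\rho^2).$$

For $L$ large enough, this is at least a positive constant times $\rho^2$.

*Step 3: returning to the data.* Given the recorded counts, the observations of class $j$ can be generated independently within their strata, and $\hat P_j$ has mean $Q_j$. Let $H_j$ be the maximal volume after $Q_1,\dots,Q_j$ have been replaced by $\hat P_1,\dots,\hat P_j$.

Take an ordering attaining $H_{j-1}$. Let $h_j(z)$ be its probability given $\xi_j=z$, divided by $H_{j-1}$. Then $\int h_j\,dQ_j=1$, and $0\le h_j\le K$ by (3). Given the earlier replacements, $R_j=\int h_j\,d\hat P_j$ has mean one and variance at most $2K/m$. Chernoff's bound also gives $\Pr(R_j<1/2)\le e^{-m/(16K)}$.

By the choice of ordering and Lemma 1, $H_j/H_{j-1}\ge\max(R_j,1/K)$. Thus

$$\log(H_j/H_{j-1})\ge(R_j-1)-(R_j-1)^2-1(R_j<1/2)\log K.$$

The terms $R_j-1$ are martingale differences. Averaging over $j$ and using $m\ge K\log K$ gives

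$$\hat\Psi\ge\Psi(Q)-O_P(m^{-1/2}+K/m)=\Psi(Q)-o_P(\rho^2).$$

This completes the lower bound. ∎

### S.5 Proof of Theorem 4

Spread the mass in column $r$ uniformly over $(r-1,r)$. This makes the laws continuous and leaves every volume unchanged.

*(a)* Each class has a target $w_j$, initially $1/(2K)$, and holds at most one interval, initially none. A *gap* is a maximal open interval of $(0,N)$ that no class holds. While some gap $(x,y)$ has $P_j((x,y))\ge w_j$ for some $j$, do the following.

1. Find the smallest $z$ such that $P_j((x,z))\ge w_j$ for some $j$.
2. Let such a class release its interval and take $(x,z)$.
3. Multiply its target by $28/27$.

A class moves only when its target is at most one, so there are $O(K\log K)$ rounds. Each new endpoint is an affine function of an earlier one, with rational coefficients of polynomial length. The running time is therefore polynomial.

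By the minimality of $z$, and because targets never decrease, every held interval has $P_j$-mass at most $w_j$ for every $j$. At termination, the same is true of every gap. If class $j$ held nothing, at most $2K-1$ pieces of mass at most $1/(2K)$ would carry all of $P_j$, which is impossible. So each class holds an interval $I_j$, and $P_j(I_j)=27w_j/28$.

The intervals and gaps form at most $2K+1$ pieces. For any ordering to occur, its variables must fall in a weakly increasing sequence of pieces. There are at most $\binom{3K}{K}\le(27/4)^K$ such sequences. Hence

$$V^*\le(27/4)^K\prod_jw_j=7^K\prod_jP_j(I_j).$$

The event that $\xi_j\in I_j$ for all $j$ implies the ordering $\sigma$, which gives the other inequality.

*(b)* Replace $P_j$ by the uniform law on $K^2$ points, one from each of $K^2$ consecutive intervals of equal mass. Choose all $K^3$ points distinct. Interval probabilities change by at most $2/K^2$, so Lemma 1 changes $\Psi$ by at most $2/K$.

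Split the positions into $r\le1+\log K$ consecutive blocks of size at most $b=\lceil K/\log K\rceil$. Decompose $V_\sigma$ according to the value of the last variable in each block. There are at most $K^{2r}$ terms. The largest term over all orderings is thus within a factor $K^{2r}$ of $V^*$.

Each term is a product over blocks. A block's factor depends only on its ordered classes, its end value and the preceding end value, and is computable in polynomial time. We can therefore maximize by a recursion whose state is the set of classes used and the latest end value. There are $O(2^KK^3)$ states, each with at most $K^{b+3}=2^{O(K)}$ transitions. The error in $\Psi$ is at most $(2+2r\log K)/K$. ∎

### S.6 Proof of Theorem 5

*(a)* Consider formulas with $M$ clauses, each on three distinct variables, in which every variable occurs five times. Feige (1998) showed that, for some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

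Replace each variable by five copies, one per occurrence, linked by a cycle of five implications. The new formula has $3M$ variables and $4M$ clauses. Satisfiability is preserved. In the other case, every assignment violates at least $\gamma M/5$ clauses, since an inconsistent cycle contains a violated implication and affects at most five original clauses. Each new variable occurs with one sign in two clauses $\mathsf a,\mathsf c$, and with the opposite sign in a third clause $\mathsf b$.

Make each clause a class. For each variable, create a *zone* of six consecutive subjects with classes

$$\mathsf a\ \ \mathsf b\ \ \mathsf a\ \ \mathsf c\ \ \mathsf b\ \ \mathsf c,$$

followed by one subject forming a class of its own. Then $K=7M$.

Because of the singleton classes, an ordering of positive volume assigns each clause to the zone of one of its variables. Its volume is $v_0=3^{-M}2^{-3M}$ times the product of the conditional probabilities of the orderings within zones. A zone receiving a subset of $\{\mathsf a,\mathsf c\}$, or only $\mathsf b$, can be ordered with conditional probability one. A zone receiving $\mathsf b$ together with another clause contributes at most $3/4$. Call such a zone a conflict.

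If the formula is satisfiable, assign each clause to a true literal. There are no conflicts, and $V^*=v_0$. Conversely, given an ordering, set each variable to satisfy $\mathsf a$ and $\mathsf c$ if either is assigned to its zone, and to satisfy $\mathsf b$ otherwise. At most one clause per conflict is violated. In the unsatisfiable case, therefore, $V^*\le v_0(3/4)^{\gamma M/5}$.

The values of $\Psi$ in the two cases differ by at least $\gamma\log(4/3)/35$. Take $c_5$ to be one third of this number. The claim about orderings follows because $V_\sigma$ can be evaluated in polynomial time.

*(b)* Use the laws in (a) as population laws. A sample of size $K^d$ can be simulated in polynomial time with negligible error. The median of independent runs of the estimator would then decide the gap problem with bounded error probability.

*(c)* The $k\times k$ permutation clique problem asks whether a graph on $\{1,\dots,k\}^2$ contains a clique $\{(j,\pi(j)):1\le j\le k\}$ for some permutation $\pi$. Under ETH, it has no $2^{o(k\log k)}$ algorithm (Lokshtanov et al. 2018). We encode it in a second-order perturbation of $K=2k$ uniform laws on $[0,1]$.

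The $i$th uniform order statistic has a polynomial density $\beta_i$ of degree $K-1$. For $i<i'$, the joint density is $\beta_{ii'}(s,t)1(s<t)$, where

$$\beta_{ii'}(s,t)\propto s^{i-1}(t-s)^{i'-i-1}(1-t)^{K-i'}.$$

Both families are Bernstein bases and hence linearly independent. Also $\sum_i\beta_i=K$.

**Lemma 2** *Let $J\subset[0,1]$ be an interval with rational endpoints, cut into $K(K+2)$ equal cells, and let $(y_{ii'})_{i<i'}$ be rational. In polynomial time one can find rational step functions $f,h$ on these cells, vanishing outside $J$ and orthogonal to all polynomials of degree less than $K$, such that*

$$\iint_{s<t}f(s)h(t)\beta_{ii'}(s,t)\,ds\,dt=y_{ii'}\qquad\text{for all }i<i'.$$

*Proof* Cut $J$ into $K+2$ equal pieces with endpoints $v_0<\dots<v_{K+2}$. Let $h=(-1)^r\binom Kr$ on $(v_r,v_{r+1})$ for $0\le r\le K$, and $h=0$ elsewhere. The $K$th difference of a polynomial of degree less than $K$ vanishes, so $h$ has the required orthogonality.

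On each piece, $F_{ii'}(s)=\int_s^1h(t)\beta_{ii'}(s,t)\,dt$ is a polynomial of degree less than $K$. We claim that the $F_{ii'}$ and $1,s,\dots,s^{K-1}$ are linearly independent on $J$.

Let $\beta$ be a linear combination of the $\beta_{ii'}$, and suppose that $\int_s^1h(t)\beta(s,t)\,dt$ agrees on $J$ with a single polynomial. That polynomial vanishes on the last piece, so it is zero. With $B(s,t)=\int_s^t\beta(s,x)\,dx$, this means

$$\sum_{r:\,v_r>s}\{h(v_r-)-h(v_r+)\}B(s,v_r)=0\qquad\text{on }J.$$

The jumps at $v_1,\dots,v_{K+1}$ are nonzero. Moving through the pieces from right to left shows that $B(\cdot,v_r)\equiv0$ for $r=K+1,\dots,1$. Since $B$ has degree less than $K$ in $t$, we get $B\equiv0$ and $\beta\equiv0$. This proves the claim.

A polynomial of degree less than $K$ with zero integral over each of $K$ disjoint cells has $K$ roots and is zero. The vectors of cell integrals of the above functions are therefore also linearly independent. So the rational linear system imposed on $f$ is solvable, and Gaussian elimination solves it in polynomial time. ∎

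Call the classes $1,\dots,k$ *left* and the classes $k+1,\dots,2k$ *right*. Divide $[0,1]$ into $k^2$ equal zones, one for each pair $(j,k+j')$ with $j,j'\le k$. In that zone, apply Lemma 2 with the following values. For $i,i'\le k$, set $y_{i,k+i'}=1$ if either

- $(j,i)=(j',i')$, or
- $j\ne j'$ and the vertices $(j,i)$ and $(j',i')$ are adjacent.

Set all other values to zero. Give $f$ to class $j$ and $h$ to class $k+j'$. For each of the $K$ classes, let $f_j$ be the sum of the functions it receives, and put $H=1+\lceil K^2\max_j\|f_j\|_\infty^2\rceil$.

By the same linear algebra, choose step functions $\phi_j$ on the same grid with $\int\phi_j\beta_i=H$ when position $i$ lies in the half belonging to class $j$, and $\int\phi_j\beta_i=-H$ otherwise. Since $\sum_i\beta_i=K$, we have $\int\phi_j=0$.

Let $B_0$ be the least positive integer bounding all $|f_j|$ and $|\phi_j|$, and put $\tau=(3B_0)^{-K}/3$. Give class $j$ the positive density $1+\tau f_j+\tau^2\phi_j$. After clearing denominators, these histograms form a table that is constructed in polynomial time. With uniform order statistics on $[0,1]$,

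$$K!\,V_\sigma=\mathbb E\prod_{i=1}^K\{1+\tau f_{\sigma(i)}(U_{(i)})+\tau^2\phi_{\sigma(i)}(U_{(i)})\}.$$

The coefficient of $\tau$ vanishes by orthogonality. The terms of order three and higher total at most $\tau^3(3B_0)^K=\tau^2/3$ in absolute value. The coefficient of $\tau^2$ is

$$\sum_i\int\phi_{\sigma(i)}\beta_i+\sum_{i<i'}\iint_{s<t}f_{\sigma(i)}(s)f_{\sigma(i')}(t)\beta_{ii'}(s,t)\,ds\,dt.\tag{7}$$

The double sum has absolute value less than $H$. If some class lies in the wrong half, then at least two do, and (7) is at most $KH-3H$.

Otherwise $\sigma$ is described by two permutations: class $j$ has position $\pi(j)$, and class $k+j'$ has position $k+\pi'(j')$. When $s$ and $t$ lie in different zones, $1(s<t)$ is constant and the integral vanishes by orthogonality. Each zone involves only its own pair of classes. Hence (7) equals $KH$ plus the number of zones $(j,k+j')$ in which $y_{\pi(j),k+\pi'(j')}=1$. This number is $k^2$ exactly when $\pi=\pi'$ and $\{(j,\pi(j))\}$ is a clique. In all other cases it is at most $k^2-1$.

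A permutation clique therefore exists if and only if

$$K!\,V^*>1+\tau^2(KH+k^2-\tfrac12).$$

Since $K=2k$ and the table has polynomial length, an algorithm as in (c) would contradict ETH. ∎
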